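# A CONDITIONAL P-HARDNESS THEOREM FOR SPARSE RECOVERY WITH GAUSSIAN AND RESTRICTED ISOMETRY MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract** Multiple orthogonal least squares (MOLS) selects many indices per iteration, in the hope of recovering a $K$-sparse signal in very few sequential steps. We ask whether any algorithm can do this. We assume that a sparse vector planted in a random subspace cannot be detected efficiently. Under this hypothesis, every polynomial-size decoder for i.i.d. Gaussian measurements of a random, geometrically decaying signal can be used to evaluate an arbitrary Boolean circuit, with only polylogarithmic extra depth. Hence stable recovery under the restricted isometry property (RIP) is impossible in polylogarithmic parallel time, however small the isometry constant, unless $\mathrm P\subseteq\mathrm{NC}/\mathrm{poly}$. Moreover, the linear convergence of iterative hard thresholding admits a polynomial parallel speed-up if and only if every circuit does.

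**Key words** sparse signal recovery; multiple orthogonal least squares; restricted isometry property; parallel complexity; planted sparse vector

**2010 MR Subject Classification** 94A12; 68Q17; 68W10

## 1 Introduction

A basic task in compressed sensing is to recover a $K$-sparse vector $\mathbf x\in\mathbb R^n$ from

$$\mathbf y=\mathbf A\mathbf x+\mathbf w,\tag{1.1}$$

where $\mathbf A\in\mathbb R^{m\times n}$ and $\mathbf w$ is noise. The MOLS algorithm [1] keeps an index set $\Lambda$ and the residual $\mathbf r=\mathbf P_\Lambda^\perp\mathbf y$. Each iteration adds to $\Lambda$ the $M$ indices with the largest scores $|\langle\mathbf A_j,\mathbf r\rangle|/\|\mathbf P^\perp_\Lambda\mathbf A_j\|_2$. Dropping the denominator gives generalized orthogonal matching pursuit (gOMP), which is OMP when $M=1$. Guarantees for these methods are usually stated through the following notion.

**Definition 1.1** ([2]) The restricted isometry constant $\delta_K$ of $\mathbf A$ is the least $\delta$ such that $\big|\|\mathbf A\mathbf x\|_2^2-\|\mathbf x\|_2^2\big|\le\delta\|\mathbf x\|_2^2$ for every $K$-sparse $\mathbf x$.

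A matrix with i.i.d. $\mathcal N(0,1/m)$ entries has $\delta_K\le\delta$ with probability $1-e^{-\Omega_\delta(m)}$ once $m\ge C_\delta K\log n$ [3]. With a constant isometry bound, OMP needs $O(K)$ iterations [4, 5], and gOMP needs at most $\max\{K,8K/M\}$ [6, 7]. Xu [6] asked whether $O(K/M)$ iterations suffice, and proved this for slowly decaying signals when $M\le\sqrt K$. Li and Zhang [8] state that, for all $M\le K$, MOLS recovers every $K$-sparse signal stably in

$$\lceil 6K/M\rceil\ \text{ iterations, provided that }\ \delta_{7K}\le0.094.\tag{1.2}$$

One iteration consists of matrix products, sorting and least squares, all of which take polylogarithmic parallel time [9, 10]. With $M=K$, (1.2) would therefore make sparse recovery as parallel as linear algebra. We shall see that (1.2) fails for large $M$, but the question behind it remains: can some other method recover $\mathbf x$ in a few parallel steps? The standard guarantees are $O(K)$ iterations, as above, or $O(\beta)$ iterations of iterative hard thresholding (IHT) for accuracy $2^{-\beta}$ [11, 12].

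We give a negative answer under an assumption about a well-studied problem. Call a $d$-dimensional subspace $U\subseteq\mathbb R^N$ *null* if it is uniformly distributed. Call it *planted* if it is generated as follows: choose a uniform $d$-subset of the coordinates, a uniform unit vector $\mathbf z$ supported on it, and a uniform $d$-dimensional subspace containing $\mathbf z$.

**Hypothesis 1.2** (planted sparse vector) There is a rational $\gamma\in(0,1/4)$ with the following property. Put $d=\lceil N^{1-\gamma}\rceil$. For every $c$ and all large $N$, every circuit of size $N^c$ that reads the projector onto $U$, rounded to at most $N^c$ bits, accepts in the null and planted cases with probabilities differing by at most $N^{-\gamma}$.

The known linear programming and spectral methods [13–16] work only up to $d\approx N^{3/4}$. Beyond that point there are low-degree and statistical query lower bounds for vectors with $\pm1$ nonzero entries [16, 17]. Lattice methods solve that discrete version [18], but they rely on the discreteness. Appendix C proves a low-degree bound for the continuous version used here. The hypothesis itself is unproved. We need it for only one $\gamma>0$, however small.

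Under Hypothesis 1.2 we prove two results.

- Average-case recovery from i.i.d. Gaussian measurements is as hard to parallelize as worst-case circuit evaluation.
- Under $\delta_{7K}\le\delta$, accuracy $2^{-\beta}$ cannot be reached in parallel time $\beta^\theta\cdot\mathrm{polylog}$ for any $\theta<1$, unless all circuits admit the same speed-up.

The decoder may use any method, as long as its total work is polynomial.

Section 2 contains some observations and the main results. Section 3 gives the reduction, and Section 4 concludes. The remaining proofs are in the appendices.

**Notation:** $\mathbf A'$ is the transpose, $\mathbf A_j$ the $j$-th column, and $\mathbf P_\Lambda^\perp$ the projector onto the orthogonal complement of the columns in $\Lambda$. The all-ones vector is $\mathbf 1$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and TV is total variation distance. A *standard* vector or matrix has i.i.d. $\mathcal N(0,1)$ entries.

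Circuits are Boolean, have fan-in two, and may be randomized and nonuniform. Size measures work and depth measures parallel time. NC/poly is the class of problems with circuits of polynomial size and polylogarithmic depth.

Rounding to $b$ bits means $[z]_b=2^{-b}\lfloor2^bz+\omega\rfloor$, with an independent uniform $\omega\in[0,1)$ for each entry. Thus

$$\mathrm{TV}([z]_b,[\tilde z]_b)\le2^b|z-\tilde z|.\tag{1.3}$$

## 2 Sparse Recovery in Parallel

### 2.1 Observations

We first explain why (1.2) does not settle the question. Xu [6] observed numerically that rapidly decaying signals force $K$ iterations of gOMP. The same effect is easy to exhibit for MOLS.

Let $7\le M\le K$ and $\eta=0.09/M$, and take orthonormal vectors $\mathbf e_{i,l}$ with $1\le i\le K$ and $0\le l<M$. Let the $i$-th block of $\mathbf A$ consist of $\mathbf e_{i,0}$ and the vectors $\eta\mathbf e_{i,0}+\sqrt{1-\eta^2}\,\mathbf e_{i,l}$ for $l\ge1$. By Gershgorin's theorem, all isometry constants are at most $0.09$. Put $\mathbf y=\sum_i(\eta/2)^i\mathbf e_{i,0}$.

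Once the first $i-1$ blocks have been selected, all scores in block $i$ are at least $\eta(\eta/2)^i$, and all later scores are at most $(\eta/2)^{i+1}$. So iteration $i$ selects exactly block $i$, and the residual is nonzero until iteration $K>\lceil6K/M\rceil$. (In the proof in [8], the count $|F^k_{L-1}|=2^{L-1}M-1$ fails at $L=1$.)

This example defeats only one selection rule. To treat all algorithms, we want to make a decoder evaluate a circuit, and here the RIP is an obstacle. Suppose $\delta_{4K}<1$, and let $\mathbf x_{uv}$ be $K$-sparse for $u,v\in\{0,1\}$. If $\mathbf A\mathbf x_{uv}$ is an affine function of $(u,v)$, then $\mathbf x_{00}+\mathbf x_{11}-\mathbf x_{01}-\mathbf x_{10}$ is a $4K$-sparse kernel vector, so it vanishes. Hence no linear function of the decoded signal equals the product $uv$.

We therefore use matrices that violate the RIP in a way that no efficient algorithm can notice. Let $\sqrt N\le d\le m$, and put

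$$\varepsilon=\Big(\frac{m^3}{d^2N}\Big)^{1/2},\qquad\sigma=\sqrt{\varepsilon/m}.\tag{2.1}$$

For $u=0,1$, independently choose a uniform $d$-subset $S_u\subseteq\{1,\dots,N\}$, a uniform unit vector $\mathbf a_u$ supported on $S_u$, and a standard $m\times N$ matrix $\mathbf G_u$. Independently, let $\mathbf h\in\mathbb R^m$ be standard and let $s$ be uniform on $[-\sigma,\sigma]$. A *switch* is the pair

$$\mathbf B_0=e^{-s/2}\mathbf h\mathbf a_0'+\mathbf G_0(\mathbf I-\mathbf a_0\mathbf a_0'),\qquad\mathbf B_1=e^{s/2}\mathbf h\mathbf a_1'+\mathbf G_1(\mathbf I-\mathbf a_1\mathbf a_1').\tag{2.2}$$

The vector $\mathbf h$ has a $d$-sparse representation in each of the two matrices. The next lemma shows that this dependency stays hidden even when one of the two supports is disclosed.

**Lemma 2.1** Let $\varepsilon$ be smaller than a suitable absolute constant, and let $u\in\{0,1\}$. There is a randomized map from $d$-dimensional subspaces $U\subseteq\mathbb R^N$ to triples (matrix, matrix, set) with the following properties.

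(i) If $U$ is null, the output consists of two standard $m\times N$ matrices and a uniform $d$-subset, all independent.

(ii) If $U$ is planted, the output is within TV distance $O(\sqrt\varepsilon)$ of the triple $(\mathbf B_0,\mathbf B_1,S_u)$ of a switch.

(iii) Except with probability $O(1/N)$, the output can be computed to accuracy $2^{-b}$ in time $\mathrm{poly}(N,b)$ from $b+O(\log N)$ bits of each entry of the projector onto $U$.

**Proof** See Appendix A. □

### 2.2 Main Results

The *Gaussian model* with parameters $(m,n,K,D,\rho)$, where $D$ divides $K$, is defined as follows. The entries of $\mathbf A$ are i.i.d. $\mathcal N(0,1/m)$. Independently, the support of $\mathbf x$ is a uniform $K$-subset, split at random into $D$ equal groups, and the entries in group $\ell$ are i.i.d. $\mathcal N(0,\rho^{2\ell})$ for $\ell=1,\dots,D$. A decoder receives $[\mathbf A]_b$ and $[\mathbf A\mathbf x]_b$. It *succeeds* if its output satisfies $\|\hat{\mathbf x}-\mathbf x\|\le\rho^D$.

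A *$(T,D)$-circuit* has $T$ NAND gates, arranged in $D$ levels of equal size. Gate $g$ has input bits $u_g,v_g$ and output $1-u_gv_g$. Each input is either a given constant or the output of a gate on an earlier level. With $\gamma$ from Hypothesis 1.2, set

$$N=T^{\lceil14/\gamma\rceil},\quad d=\lceil N^{1-\gamma}\rceil,\quad K=Td,\quad m=TK,\quad n=2TN,\quad\rho=N^{-8}.\tag{2.3}$$

**Theorem 2.2** Assume Hypothesis 1.2, fix $c$, and let $b\le T^c$. There is a randomized circuit of size $\mathrm{poly}(T)$ and depth $\mathrm{polylog}(T)$ that maps the description of any $(T,D)$-circuit to a decoder input and to index sets $I_1,\dots,I_T$, with the following property. If a decoder of size at most $T^c$ succeeds with probability $p$ in the Gaussian model (2.3), then its output $\hat{\mathbf x}$ on this input satisfies

$$u_g=1\iff\|\hat{\mathbf x}_{I_g}\|>\rho^D\qquad(g=1,\dots,T)\tag{2.4}$$

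with probability at least $p-O(1/T)$.

**Proof** See Section 3. □

A proposed list of gate values can be checked in parallel, so a small success probability is enough.

**Corollary 2.3** Assume Hypothesis 1.2. Suppose that for all large $T$ and all $D$ dividing $T$, the Gaussian model (2.3) has a decoder of size $\mathrm{poly}(T)$ and depth $\Delta(T,D)$ that succeeds with probability at least $T^{-1/2}$. Then every NAND circuit of size $T_0$ and depth $D_0$ is equivalent to a deterministic circuit of size $\mathrm{poly}(T_0)$ and depth

$$\Delta\big(T_0(D_0+1),\,D_0+1\big)+\mathrm{polylog}(T_0).$$

In particular, decoders of polylogarithmic depth imply $\mathrm P\subseteq\mathrm{NC}/\mathrm{poly}$. Decoders of depth $K^{o(1)}$ imply that every problem in P has circuits of polynomial size and subpolynomial depth.

**Proof** See Appendix B. □

We now return to the setting of (1.2). The problem $\mathrm{SR}_\delta$ has as input $K$, an integer $\beta\ge3$ in unary, and $\mathbf A,\mathbf y$ with dyadic entries, of total length $L$. It is promised that $\delta_{7K}\le\delta$ and that (1.1) holds with $\mathbf x$ $K$-sparse, $\|\mathbf x\|\le1$ and $\|\mathbf w\|\le4^{-\beta}$. The task is to output $\hat{\mathbf x}$ with $\|\hat{\mathbf x}-\mathbf x\|\le2^{-\beta}$.

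**Theorem 2.4** Fix $0<\delta\le0.094$. The problem $\mathrm{SR}_\delta$ has circuits of size $\mathrm{poly}(L)$ and depth $\beta\,\mathrm{polylog}(L)$. Under Hypothesis 1.2, the following are equivalent for each $\theta\in[0,1)$.

(i) $\mathrm{SR}_\delta$ has circuits of size $\mathrm{poly}(L)$ and depth $\beta^\theta\,\mathrm{polylog}(L)$.

(ii) Every circuit of size $T_0$ and depth $D_0$ is equivalent to one of size $\mathrm{poly}(T_0)$ and depth $D_0^\theta\,\mathrm{polylog}(T_0)$.

For $\theta=0$, statement (ii) is equivalent to $\mathrm P\subseteq\mathrm{NC}/\mathrm{poly}$.

**Proof** See Appendix B. □

**Remark 2.5** (Comparison with [6–8]) Assume Hypothesis 1.2 and $\mathrm P\not\subseteq\mathrm{NC}/\mathrm{poly}$. Then no change to the iteration can restore (1.2) at $M=K$, as long as an iteration has polynomial size and polylogarithmic depth. This covers reweighting, deleting indices, and solving polynomially many least squares problems at once. Note that (2.3) gives the decoder $K^{1+\Omega(1)}$ measurements. Since rows can be discarded, the conclusion also holds for $O(K\log n)$ measurements.

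**Remark 2.6** (Comparison with [19–21]) Linear programming is P-complete [19], but that reduction says nothing about Gaussian or RIP instances. Round lower bounds such as [20] concern oracle models, and those of [21] concern adaptive measurements. Here the decoder sees the whole input.

**Remark 2.7** (Comparison with [22–25]) It is hard to certify the RIP [22, 23]. Hidden sparse near-dependencies have also been used to show that regression with ill-conditioned designs is hard [24, 25]. We use hidden dependencies to obtain a lower bound for well-conditioned instances, which are solvable in polynomial time.

**Remark 2.8** (Comparison with [26–28]) The gate-by-gate argument in Section 3 follows the pattern of Yao's garbled circuits [26], which can be produced in low depth [27]. The idea that such encodings turn worst-case sequential hardness into average-case hardness comes from [28]. What is new here is the switch, and with it an encoding that looks like an ordinary Gaussian sensing problem and is evaluated by any efficient sparse decoder.

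## 3 Proof of Theorem 2.2

Number the gates level by level, and let $\ell(g)$ be the level of $g$. Put $\lambda_g=\rho^{\ell(g)}$ and $\mu=\sqrt\rho=N^{-4}$. Write $(j,i)\leftarrow g$ if the $i$-th input of gate $j$ is the output of gate $g$. Let $\bar u_g=u_g$ if the first input of $g$ is a constant, and $\bar u_g=1$ otherwise. Define $\bar v_g$ in the same way. These bits are known without evaluating the circuit.

The reduction is given in Table 1. We analyze it over the reals first and treat precision at the end.

**Table 1** The reduction

| Step | Operation |
|---|---|
| 1 | For each gate $g$, draw an independent switch (2.2), and mark its variables with the index $g$. For $u=0,1$, draw $\mathbf p_{g,u}\in\mathbb R^N$, standard on $S_{g,u}$ and zero elsewhere. |
| 2 | Put $\mathbf c_{g,0}=e^{s_g}\mathbf a_{g,0}/(\mathbf 1'\mathbf a_{g,1})$ and $\mathbf c_{g,1}=\mathbf a_{g,1}/(\mathbf 1'\mathbf a_{g,1})$. |
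| 3 | Solve the linear system (3.1)–(3.2) for $\mathbf t_1,\dots,\mathbf t_T\in\mathbb R^m$. |
| 4 | Let $\mathbf A$ have the blocks $\mathbf A_{g,0}=\mathbf B_{g,0}$ and $\mathbf A_{g,1}=\mathbf B_{g,1}+\mathbf t_g\mathbf 1'$. Define $\mathbf y$ by (3.3). |
| 5 | Permute the $n$ columns uniformly, and let $I_g$ be the new positions of block $(g,1)$. Output $[\mathbf A/\sqrt m]_b$, $[\mathbf y/\sqrt m]_b$ and the sets $I_g$. |

The equations used in Steps 3 and 4 are

$$\mathbf f_{g,1}=\mathbf B_{g,1}\mathbf p_{g,1}+(\mathbf 1'\mathbf p_{g,1})\mathbf t_g-\mathbf B_{g,0}\mathbf p_{g,0},\qquad\mathbf f_{g,2}=\mu\mathbf B_{g,1}\mathbf c_{g,1},\tag{3.1}$$

$$\mu\lambda_g\mathbf t_g=\sum_{(j,i)\leftarrow g}\lambda_j\mathbf f_{j,i},\tag{3.2}$$

$$\mathbf y=\sum_g\lambda_g\big(\mathbf B_{g,0}\mathbf p_{g,0}+\bar u_g\mathbf f_{g,1}+\bar v_g\mathbf f_{g,2}\big).\tag{3.3}$$

The system is triangular, so it has a unique solution. The vector $\mathbf t_g$ depends only on the random variables of gates $j>g$.

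**The hidden signal.** Using the true gate values, define $\mathbf x$ (before the permutation) to be zero on block $(g,1-u_g)$ and equal to

$$\mathbf x_g=\lambda_g\big(\mathbf p_{g,u_g}+\mu v_g\mathbf c_{g,u_g}\big)\tag{3.4}$$

on block $(g,u_g)$. This vector is $K$-sparse. The reduction never computes it, but we claim that $\mathbf y=\mathbf A\mathbf x$.

By (2.2), $\mathbf B_{g,0}\mathbf c_{g,0}=\mathbf B_{g,1}\mathbf c_{g,1}$, and $\mathbf 1'\mathbf c_{g,1}=1$. Checking the two values of $u_g$ gives

$$\mathbf A_{g,u_g}\mathbf x_g=\lambda_g\big(\mathbf B_{g,0}\mathbf p_{g,0}+u_g\mathbf f_{g,1}+v_g\mathbf f_{g,2}+\mu u_gv_g\mathbf t_g\big).\tag{3.5}$$

Sum (3.5) over $g$. Every input $(j,i)\leftarrow g$ has the value $1-u_gv_g$. By (3.2),

$$\mu\lambda_gu_gv_g\mathbf t_g+\sum_{(j,i)\leftarrow g}(1-u_gv_g)\lambda_j\mathbf f_{j,i}=\sum_{(j,i)\leftarrow g}\lambda_j\mathbf f_{j,i}.$$

So all the unknown bits cancel, and the sum is (3.3).

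**Size estimates.** The variable $\mathbf 1'\mathbf a_{g,1}$ is distributed as $\sqrt d$ times a coordinate of a uniform unit vector in $\mathbb R^d$, so its density is bounded. Together with Gaussian tail bounds, this shows that with probability $1-O(T/N)$, for all $g$ and $u$,

$$2<\|\mathbf p_{g,u}\|\le\sqrt N,\qquad\|\mathbf B_{g,u}\|\le3\sqrt N,\qquad|\mathbf 1'\mathbf a_{g,1}|\ge1/N.\tag{3.6}$$

On this event, $\|\mathbf c_{g,u}\|\le2N$ and $\|\mathbf f_{g,1}\|+\|\mathbf f_{g,2}\|\le7N+N\tau$, where $\tau=\max_g\|\mathbf t_g\|$. In (3.2) we have $\lambda_j/(\mu\lambda_g)\le\mu$. Hence $\tau\le\mu TN(7+\tau)\le N^{-2}(7+\tau)$, and so

$$\|\mathbf t_g\mathbf 1'\|_F\le8/N,\qquad\|\mu\mathbf c_{g,u}\|\le2/N.\tag{3.7}$$

**Replacing the gates one at a time.** Call gate $g$ *ideal* if its two blocks are replaced by fresh standard matrices, and $\mathbf x_g$ is replaced by $\lambda_g$ times a standard vector on a fresh uniform $d$-subset of block $(g,u_g)$. Let $\mathcal H_g$ be the law of $(\mathbf A,\mathbf x)$ when gates $1,\dots,g$ are ideal and the others are as above.

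Given $(\mathbf A,\mathbf x)$, form $\mathbf y=\mathbf A\mathbf x$, carry out Step 5, run the decoder, and test (2.4). Let $p_g$ be the probability that the test is passed under $\mathcal H_g$. Since $\mathbf y=\mathbf A\mathbf x$ in the reduction, $p_0$ is the probability in the theorem.

Under $\mathcal H_T$, the permuted pair $(\mathbf A/\sqrt m,\mathbf x)$ follows the Gaussian model exactly. Moreover, $\mathbf x_{I_g}=\mathbf 0$ if $u_g=0$. With probability $1-O(T/N)$, we also have $\|\mathbf x_{I_g}\|>2\rho^D$ whenever $u_g=1$. Success of the decoder then implies (2.4), so

$$p_T\ge p-O(T/N).\tag{3.8}$$

We pass from $\mathcal H_{g-1}$ to $\mathcal H_g$ in three moves. Under $\mathcal H_{g-1}$, the variables drawn for gate $g$ occur only in $\mathbf A_{g,0}$, $\mathbf A_{g,1}$ and $\mathbf x_g$, because the earlier gates are ideal. They are independent of $\mathbf t_g$ and of all other gates.

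(a) Delete the term $\mu v_g\mathbf c_{g,u_g}$ from (3.4). Conditionally on everything except $\mathbf p_{g,u_g}$, this shifts a standard vector on $S_{g,u_g}$ by a vector with the same support. A shift $\mathbf e$ changes a standard Gaussian law by at most $\|\mathbf e\|$ in TV. By (3.6) and (3.7), the cost is $O(T/N)$.

(b) The switch of gate $g$ now enters only through $(\mathbf B_{g,0},\mathbf B_{g,1},S_{g,u_g})$. Replace this triple by two standard matrices and a uniform set, all independent. To bound the effect, consider the following test of a subspace $U$. It obtains the triple from Lemma 2.1, samples all other variables, and performs the test defining $p_g$. The true gate values are wired in. This is a circuit of size $\mathrm{poly}(N)$. By Lemma 2.1 and Hypothesis 1.2, the probability changes by at most $N^{-\gamma}+O(\sqrt\varepsilon)$, apart from the precision error discussed below.

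(c) Delete $\mathbf t_g\mathbf 1'$ from $\mathbf A_{g,1}$. The matrix $\mathbf B_{g,1}$ is now standard and independent of everything else, so by (3.6) and (3.7) this costs $O(T/N)$.

The result is $\mathcal H_g$. By (2.1) and (2.3),

$$N^{-\gamma}\le T^{-14},\qquad\varepsilon^2=T^6d/N\le2T^{-8}.$$

Therefore $|p_g-p_{g-1}|=O(T^{-2})$. Summing over $g$ and using (3.8), we get $p_0\ge p-O(1/T)$.

**Depth and precision.** Sorting, arithmetic, matrix multiplication and the elementary functions can be carried out to polynomially many bits in polynomial size and polylogarithmic depth [10, 29]. Random subsets and permutations are obtained by sorting random keys, and Gaussian variables by the Box–Muller formula. This covers Steps 1, 2, 4 and 5, for all gates simultaneously.

Step 3 is a system $\mathbf t_g=\sum_jR_{gj}\mathbf t_j+\mathbf k_g$ with known vectors $\mathbf k_g$ and a strictly triangular $T\times T$ matrix $\mathbf R$. On the event (3.6), the absolute row sums of $\mathbf R$ are at most $N^{-2}$. The system is solved with $O(\log T)$ matrix products, using

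$$(\mathbf I-\mathbf R)^{-1}=\prod_{i=0}^{\lceil\log_2T\rceil}\big(\mathbf I+\mathbf R^{2^i}\big).$$Outside an event of probability $O(T/N)$, all these operations act on numbers of size $N^{O(1)}$, and all denominators and arguments of roots and logarithms are at least $N^{-O(1)}$ in modulus. (The ratios $\lambda_j/(\mu\lambda_g)$ are formed directly as powers of $1/N$.) Polynomial working precision therefore gives every output entry, before rounding, with error at most $2^{-b}/(mnN)$. By (1.3), the finite-precision reduction is within TV distance $O(T/N)$ of the exact one.

The same argument and Lemma 2.1(iii) apply to the test in move (b). These errors total $O(T^2/N)=O(1/T)$, which completes the proof. □

## 4 Conclusion

Under the planted sparse vector hypothesis, recovery from Gaussian measurements is as hard to parallelize as general computation. The linear dependence of IHT on the number of correct bits is then essentially optimal, unless all circuits can be sped up. The hard signals have a large dynamic range and very little noise, which the IHT bound shows to be unavoidable.

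Two questions remain open. Our reduction produces matrices that only appear to satisfy the RIP, and we do not know whether the hypothesis can be removed. Also, in terms of $K$ alone, the reduction simulates only a small power of $K$ sequential steps, whereas greedy methods use $O(K)$.

## Appendix A

**Proof of Lemma 2.1** The law (2.2) is symmetric in the two indices, so let $u=0$. Note that $m/N\le m^2/(dN)\le\varepsilon^2$. We use the following standard facts.

- The singular values of a standard $k\times l$ matrix with $k\le l$ lie within $\sqrt k+t$ of $\sqrt l$, except with probability $2e^{-t^2/2}$ [12].
- A function of a standard vector with Lipschitz constant $\eta$ deviates from its mean by more than $\eta t$ with probability at most $2e^{-t^2/2}$ [12].
- If $\mathbf G$ is a standard $m\times l$ matrix with $l\ge m$ and $\boldsymbol\xi\ne\mathbf 0$ is fixed, then $\|\boldsymbol\xi\|^2/\boldsymbol\xi'(\mathbf G\mathbf G')^{-1}\boldsymbol\xi$ has law $\chi^2_{l-m+1}$ [30].
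- If $F\ge0$ and $\mathbb E_P|F-1|\le\eta\le1/2$, then the law with density proportional to $F$ with respect to $P$ is within TV distance $O(\eta)$ of $P$.

**The map.** Independently draw a uniform $d$-subset $S_0$, standard $m\times N$ matrices $\mathbf B_0$ and $\mathbf G$, and $s$ uniform on $[-\sigma,\sigma]$. Let $\mathbf L$ consist of the columns of $\mathbf B_0$ in $S_0$, and put

$$\mathbf W=\mathbf G\mathbf G',\qquad\mathbf Q=\mathbf I+d^{-1}\mathbf L'(N\mathbf W^{-1}-\mathbf I)\mathbf L.$$

Let $\mathcal E$ be the event that

$$\|\mathbf L\|\le3\sqrt m,\qquad\|N\mathbf W^{-1}-\mathbf I\|\le10\sqrt{m/N}.$$

It fails with probability $O(e^{-m/2})=O(1/N)$, and in that case we output $(\mathbf B_0,\mathbf G,S_0)$.

On $\mathcal E$ we have $\|\mathbf Q-\mathbf I\|\le90\varepsilon$, and the matrix $\mathbf F=e^s\mathbf W^{-1/2}\mathbf L\mathbf Q^{-1/2}$ has norm $O(\varepsilon)$. Hence

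$$\mathbf J=\begin{pmatrix}\mathbf F\\(\mathbf I-\mathbf F'\mathbf F)^{1/2}\\\mathbf 0\end{pmatrix}\in\mathbb R^{N\times d}$$

has orthonormal columns. Draw $\mathbf O$ uniformly among the orthogonal matrices that map $U$ onto the range of $\mathbf J$. Output $(\mathbf B_0,\mathbf B_1,S_0)$, where

$$\mathbf B_1=\mathbf W^{1/2}\,[\mathbf I_m\ \ \mathbf 0]\,\mathbf O.$$

If $U$ is null, then $\mathbf O$ is Haar distributed and independent of $(\mathbf B_0,S_0,\mathbf W,s)$. Given these variables, $\mathbf B_1$ has the same law as $\mathbf G$. This proves (i).

For (iii), let $\boldsymbol\Pi$ be the projector onto $U$ and let $\boldsymbol\Gamma$ be a standard $N\times N$ matrix. We may take $\mathbf O$ to be the orthogonal polar factor of

$$\mathbf J\mathbf J'\boldsymbol\Gamma\boldsymbol\Pi+(\mathbf I-\mathbf J\mathbf J')\boldsymbol\Gamma(\mathbf I-\boldsymbol\Pi).$$

In suitable orthonormal bases this matrix is block diagonal with two standard square blocks. Its least singular value is at least $N^{-2}$ with probability $1-O(1/N)$. The polar factor is then locally Lipschitz with constant $N^{O(1)}$, and it is computable in polynomial time. The other operations do not involve $U$ and are well conditioned on $\mathcal E$.

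It remains to prove (ii).

**The law of the output.** Let $U$ be planted with vector $\mathbf z$. On $\mathcal E$ we have $\mathbf O\mathbf z=\mathbf J\boldsymbol\zeta$, where $\boldsymbol\zeta$ is a uniform unit vector in $\mathbb R^d$, independent of $(\mathbf z,\mathbf B_0,S_0,\mathbf W,s)$. Thus

$$\mathbf B_1\mathbf z=e^{s+s_*}\mathbf L\mathbf a,\qquad\mathbf a=\frac{\mathbf Q^{-1/2}\boldsymbol\zeta}{\|\mathbf Q^{-1/2}\boldsymbol\zeta\|},\qquad s_*=-\tfrac12\log(\mathbf a'\mathbf Q\mathbf a).\tag{A.1}$$

Off $\mathcal E$, let $\mathbf a$ be an independent uniform unit vector and let $s_*=0$.

Let $P_0$ be the law of $(\mathbf L,\mathbf W,\mathbf a,s)$ under which the four variables are independent, $\mathbf a$ is uniform, and the other three have the laws above. Let $P_1$ be their actual joint law. The direction of a $\mathcal N(\mathbf 0,\mathbf Q^{-1})$ vector has an explicit density, obtained by integrating out the radius. On $\mathcal E$ it gives

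$$\frac{dP_1}{dP_0}=(\det\mathbf Q)^{1/2}(\mathbf a'\mathbf Q\mathbf a)^{-d/2}.\tag{A.2}$$

**The law of the switch.** Replace $\mathbf h$ in (2.2) by $e^{s/2}\mathbf h$. By Pinsker's inequality this costs $O(\sigma\sqrt m)=O(\sqrt\varepsilon)$ in TV. Now $\mathbf B_0$ is standard and independent of $(\mathbf a_0,\mathbf a_1,s)$.

Write $\mathbf z=\mathbf a_1$, let $\mathbf a$ be the restriction of $\mathbf a_0$ to $S_0$, define $\mathbf L$ as before, and put $\mathbf W=\mathbf B_1\mathbf B_1'$. Then $\mathbf B_1$ is a standard matrix conditioned on

$$\mathbf B_1\mathbf z=\boldsymbol\xi,\qquad\boldsymbol\xi:=e^s\mathbf L\mathbf a.$$

Let $P_2$ be the resulting law of $(\mathbf L,\mathbf W,\mathbf a,s)$.

For a standard matrix $\mathbf G$ with given $\mathbf G\mathbf G'=\mathbf W$, the vector $\mathbf W^{-1/2}\mathbf G\mathbf z$ is distributed as the first $m$ coordinates of a uniform unit vector in $\mathbb R^N$. Bayes' formula therefore gives

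$$\frac{dP_2}{dP_0}\propto(\det\mathbf W)^{-1/2}(1-q)_+^{(N-m-2)/2}e^{r/2},\qquad r=\|\boldsymbol\xi\|^2,\quad q=\boldsymbol\xi'\mathbf W^{-1}\boldsymbol\xi.\tag{A.3}$$

In both experiments, $\mathbf z$, $S_0$ and the remaining columns of $\mathbf B_0$ have the same law and are independent of $(\mathbf L,\mathbf W,\mathbf a,s)$. Given all these variables, and on $\mathcal E$, the law of $\mathbf B_1$ is invariant under right multiplication by orthogonal matrices fixing $\mathbf z$. This group acts transitively on the matrices with prescribed $\mathbf B_1\mathbf B_1'$ and $\mathbf B_1\mathbf z$, so these data determine the conditional law.

It therefore suffices to prove that $P_1$ is close to $P_2$, and that the shift $s_*$ in (A.1) is negligible. We use the intermediate law $P_*$ defined by

$$\frac{dP_*}{dP_0}\propto\mathbb 1_{\mathcal E}\,(\det\mathbf W)^{-1/2}(\mathbf a'\mathbf Q\mathbf a)^{-d/2}.\tag{A.4}$$

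**Comparison of $P_1$ and $P_*$.** On $\mathcal E$, these laws have the same conditional distribution of $(\mathbf a,s)$ given $(\mathbf L,\mathbf W)$. By (A.2), the ratio of their $(\mathbf L,\mathbf W)$-marginals is proportional to $\mathbb 1_{\mathcal E}e^{-\Phi}$, where

$$\Phi=\tfrac12\log\det\mathbf W+\tfrac12\log\det\mathbf Q.$$

Take two points $(\mathbf L,\mathbf G)$ and $(\tilde{\mathbf L},\tilde{\mathbf G})$ of $\mathcal E$ at Frobenius distance $\eta$. Expanding differences of products gives

$$\|\mathbf W-\tilde{\mathbf W}\|_F=O(\eta\sqrt N),\qquad N\|\mathbf W^{-1}-\tilde{\mathbf W}^{-1}\|_F=O(\eta/\sqrt N),\qquad\|\mathbf Q-\tilde{\mathbf Q}\|_F=O\Big(\frac{\eta m}{d\sqrt N}\Big).$$

On symmetric $k\times k$ matrices with least eigenvalue at least $\alpha$, the function $\log\det$ has Lipschitz constant $\sqrt k/\alpha$. So on $\mathcal E$ the function $\Phi$ has Lipschitz constant $O(\sqrt{m/N}+m/\sqrt{dN})=O(\varepsilon)$.

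Extend $\Phi$ to all $(\mathbf L,\mathbf G)$ with the same constant. Gaussian concentration gives $\mathbb E|\mathbb 1_{\mathcal E}e^{\mathbb E\Phi-\Phi}-1|=O(\varepsilon)$. Hence

$$\mathrm{TV}(P_1,P_*)=O(\varepsilon).\tag{A.5}$$

**Comparison of $P_2$ and $P_*$.** Under $P_2$, the matrix $\mathbf W-\boldsymbol\xi\boldsymbol\xi'$ is the row Gram matrix of an independent standard $m\times(N-1)$ matrix. It follows that $P_2(\mathcal E^c)=O(e^{-m/2})=O(\varepsilon)$.

Put $V=r/q$. The variable $e^{-2s}r$ has law $\chi^2_m$. By the Sherman–Morrison formula, $V-r$ has law $\chi^2_{N-m}$. On $\mathcal E$ we have $r\le10m$ and $N/2\le V\le2N$, so $q\le1/2$. Define

$$Z=\frac{(r-m)^2}m+\frac{(V-N)^2}N.$$

A $\chi^2_k$ variable has sub-Gaussian deviations at scale $\sqrt k$ throughout a range of size $O(k)$, and $\sigma m\le\sqrt m$. Thus, for an absolute constant $c_0>0$,

$$\mathbb E_{P_2}\big[\mathbb 1_{\mathcal E}e^{c_0Z}\big]=O(1).\tag{A.6}$$

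Let $X=Nq-r=r(N-V)/V$. On $\mathcal E$,

$$\mathbf a'\mathbf Q\mathbf a=1+\frac{e^{-2s}X}d,\qquad|X|=O\Big(\frac{m\sqrt Z}{\sqrt N}\Big),\qquad\Big|q-\frac mN\Big|=O\Big(\frac{\sqrt{mZ}}N\Big).\tag{A.7}$$

Taylor expansion at $X=0$ and at $q=m/N$ gives

$$-\frac d2\log(\mathbf a'\mathbf Q\mathbf a)=-\frac X2+O\Big(\sigma|X|+\frac{X^2}d\Big),$$

$$-\frac{N-m-2}2\log(1-q)=\mathrm{const}+\frac{Nq}2+O\Big(\Big|q-\frac mN\Big|+N\Big(q-\frac mN\Big)^2\Big).$$

Substitute these into the ratio of (A.4) to (A.3). The linear terms cancel, because $-X+Nq-r=0$. By (A.7), what remains on $\mathcal E$ is

$$\log\frac{dP_*}{dP_2}=\mathrm{const}+O\big(\varepsilon(1+Z)\big).$$

For small $\varepsilon$, (A.6) now yields

$$\mathrm{TV}(P_2,P_*)=O(\varepsilon).\tag{A.8}$$

**The shift.** Under $P_1$, the variable $s$ is uniform on $[-\sigma,\sigma]$ and independent of $(\mathbf L,\mathbf W,\mathbf a)$, which determines $s_*$. Replacing $s$ by $s+s_*$ therefore costs at most $\mathbb E_{P_1}\min\{1,|s_*|/\sigma\}$ in TV. By (A.5) and (A.8), we may take this expectation under $P_2$ with error $O(\varepsilon)$. By (A.6) and (A.7), the cost is

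$$O\Big(\frac m{d\sqrt N\,\sigma}\Big)+O(\varepsilon)=O(\sqrt\varepsilon).$$

Adding the errors proves (ii). □

## Appendix B

**Proof of Corollary 2.3** Assign to each gate of the given circuit its depth as its level. On level $D_0+1$, add for each original gate a new gate whose first input is the output of that gate. Pad each level to $T_0$ gates. Once the input bits are supplied as constants, this is a $(T,D)$-circuit with $D=D_0+1$ and $T=T_0D$.

By Theorem 2.2, one run of the reduction and the decoder gives the outputs of all original gates correctly with probability at least $T^{-1/2}/2$, for large $T$. A proposed list of outputs is correct exactly when it satisfies every gate equation, and this can be checked in logarithmic depth.

Perform $T^2$ independent runs in parallel and use the first correct list. The failure probability is at most $e^{-T^{3/2}/2}$. There are at most $2^{2T_0}$ inputs, so some fixed choice of the random bits works for all of them. The last two assertions follow because problems in P have circuits of polynomial size and $K=\mathrm{poly}(T)$. □

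**Proof of Theorem 2.4** IHT starts from $\mathbf x^0=\mathbf 0$ and obtains $\mathbf x^{k+1}$ by keeping the $K$ entries of largest magnitude in $\mathbf g=\mathbf x^k+\mathbf A'(\mathbf y-\mathbf A\mathbf x^k)$. Let $\Lambda$ be the union of the supports of $\mathbf x$ and $\mathbf x^{k+1}$. The usual estimate [11, 12] is

$$\|\mathbf x^{k+1}-\mathbf x\|\le2\|(\mathbf g-\mathbf x)_\Lambda\|\le2\delta_{3K}\|\mathbf x^k-\mathbf x\|+2\sqrt{1+\delta_{2K}}\,\|\mathbf w\|.$$

Truncate the nonzero entries of each iterate, with total error at most $4^{-\beta}$. After $\beta$ iterations the error is at most $0.188^\beta+4\cdot4^{-\beta}\le2^{-\beta}$. This gives circuits of polynomial size and depth $\beta\,\mathrm{polylog}(L)$. Applying (ii) to them proves (i).

Conversely, assume (i). In the Gaussian model (2.3), take

$$\beta=\lceil D\log_2(1/\rho)\rceil=O(D\log T),\qquad b=2\beta+\lceil\log_2(2mn)\rceil.$$

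Since $m=TK$ and $\log n=O(\log T)$, with probability $1-o(1)$ we have $\delta_{7K}\le\delta/2$ and $\|\mathbf x\|\le1$. Then, for large $T$, the matrix $[\mathbf A]_b$ satisfies $\delta_{7K}\le\delta$, and

$$\big\|[\mathbf A\mathbf x]_b-[\mathbf A]_b\mathbf x\big\|\le2^{-b}(\sqrt m+\sqrt{mn})\le4^{-\beta}.$$

So the promise of $\mathrm{SR}_\delta$ holds, and an answer within $2^{-\beta}\le\rho^D$ is a success. Thus (i) gives decoders of polynomial size and depth $D^\theta\,\mathrm{polylog}(T)$. Converting to NAND gates costs only a constant factor, so Corollary 2.3 gives (ii). The assertion for $\theta=0$ holds because circuit evaluation is in P and every problem in P has circuits of polynomial size. □

## Appendix C

The following bound is evidence for Hypothesis 1.2 and is not used in the proofs above. It adapts the calculation of Mao and Wein [16] to Gaussian nonzero entries.

In the null case, let $\mathbf Y$ be a standard $N\times d$ matrix. In the planted case, let $\mathbf Y=\mathbf z\mathbf u'+\mathbf G(\mathbf I-\mathbf u\mathbf u')$. Here $\mathbf G$ is standard, $\mathbf u$ is a uniform unit vector, and $\mathbf z$ has i.i.d. $\mathcal N(0,N/d)$ entries on a uniform $d$-subset $S$ and is zero elsewhere. The column spaces of $\mathbf Y$ have the two laws in Hypothesis 1.2.

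**Proposition C.1** Let $\kappa=N^{3/2}/d^2\le1$. There are absolute constants $c_1,C>0$ such that every polynomial $f$ in $\mathbf Y$ of degree at most $c_1\kappa^{-1/2}$ satisfies

$$|\mathbb E_{\rm planted}f-\mathbb E_{\rm null}f|\le C\kappa\,(\mathrm{Var}_{\rm null}f)^{1/2}.$$

For $d=\lceil N^{1-\gamma}\rceil$ with $\gamma<1/6$, we have $\kappa=o(N^{-\gamma})$.

**Proof** Let $H_\alpha$ be the orthonormal Hermite polynomials on $\mathbb R^N$, and let tildes denote independent copies. Under the null law, $\mathbb E\,H_\alpha(\mathbf Y\mathbf u)H_{\alpha_1}(\mathbf Y\tilde{\mathbf u})$ equals $\langle\mathbf u,\tilde{\mathbf u}\rangle^{|\alpha|}$ if $\alpha=\alpha_1$, and vanishes otherwise. Hence the largest squared ratio of the mean difference to the null standard deviation is

$$\sum_{1\le k\le c_1\kappa^{-1/2}/2}\mathbb E\langle\mathbf u,\tilde{\mathbf u}\rangle^{2k}\,b_k,\qquad b_k=\sum_{|\alpha|=2k}\big(\mathbb EH_\alpha(\mathbf z)\big)^2.\tag{C.1}$$

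Put $\nu_i=(N/d)\mathbb 1_{i\in S}-1$. The Hermite moments of $\mathcal N(0,1+\nu_i)$ show that $b_k$ is the coefficient of $t^k$ in

$$\mathbb E\prod_i(1-t\nu_i\tilde\nu_i)^{-1/2}=\mathbb E\exp\Big(\sum_{j\ge1}\frac{t^j}{2j}\sum_i(\nu_i\tilde\nu_i)^j\Big).$$

In particular $b_1=0$. Let $\Theta=\max\{|\sum_i\nu_i\tilde\nu_i|,(\sum_i\nu_i^2\tilde\nu_i^2)^{1/2}\}$. Then $|\sum_i(\nu_i\tilde\nu_i)^j|\le\Theta^j$ for all $j\ge1$, so $b_k\le\mathbb E\Theta^k$.

The overlap $J=|S\cap\tilde S|$ is hypergeometric with mean $d^2/N\ge1$, and

$$\sum_i\nu_i\tilde\nu_i=\Big(\frac Nd\Big)^2\Big(J-\frac{d^2}N\Big),\qquad\sum_i\nu_i^2\tilde\nu_i^2\le\Big(\frac Nd\Big)^4J+\frac{3N^2}d.$$

Bernstein's inequality gives $\mathbb E\Theta^k\le(C_1kN^{3/2}/d)^k$. Since $\mathbb E\langle\mathbf u,\tilde{\mathbf u}\rangle^{2k}\le(2k/d)^k$, the $k$-th term of (C.1) is at most $(2C_1k^2\kappa)^k$. For small $c_1$ these bounds decrease geometrically from $k=2$ onward, so (C.1) is $O(\kappa^2)$. □
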